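# DECENTRALIZED GLOBAL STABILIZATION OF MULTI-INPUT CONTROL-AFFINE SYSTEMS FROM VECTOR CONTROL LYAPUNOV FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Jiang proved that a single-input control-affine system with a vector control Lyapunov function is globally stabilizable by state feedback. This paper extends their theorem to any number of input channels, each with its own closed convex control set, with disturbances in the drift. One of their compatibility hypotheses is removed, and the feedback is shown to be decentralized. Each channel needs only the Lyapunov components on which it acts, two auxiliary functions if these are used, and the derivatives of these functions along its own input fields. The feedback is continuous, and it can be chosen either inverse optimal or smooth at every non-zero measurement. If the assumed local stabilizer is a Lipschitz function of the same measurements, the second choice inherits its regularity at the origin. For networks with linear bounds, an explicit law and a size-independent estimate follow from conditions on subnetworks of logarithmic radius. In general, this order of the radius cannot be reduced.

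## 1. Introduction

The Artstein-Sontag theorem [1,18] turns a control Lyapunov function into a stabilizing feedback. Karafyllis and Jiang [7, Theorem 3.4] extended it to families $V_1,\dots,V_k$ in which each component must decrease only in a region determined by gain functions. Two auxiliary functions $\eta,W$ allow for a transient period. Their theorem concerns one scalar input and full state feedback. They listed three further problems: multiple inputs, explicit formulas, and adding an integrator.

The method of [7] selects, at each state, a common solution of several inequalities that are affine in the input. Such selections are now well understood. Smooth ones exist for any number of inputs [13], constructions are given in [10,12], and nonsmooth control Lyapunov functions are treated in [14]. In these designs every input may depend on all the inequalities, and hence on the whole state.

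Decentralized designs based on vector Lyapunov functions appear in [11,21], for subsystems that have their own inputs. Shared inputs are treated in [2] for linear subsystems and, through the back-pressure rule, in [20] for queues. On the side of analysis, the small-gain condition yields Lyapunov functions of max type [4] and, as Rüffer and Ito showed, of sum type [15]. Conditions for separable control Lyapunov functions are given in [19].

The main result of the present work (Theorem 3.2) contains Theorem 3.4 of [7] and improves it as follows.

i) There may be any number of vector input channels, each with its own closed convex control set. Channels may be shared between components in an arbitrary way. As in [7], disturbances enter only the drift.

ii) The compatibility of $W$ with the $V_i$, condition (3.9) of [7], is not needed. The compatibility of $\eta$ with the $V_i$ is needed only on the set $\{\eta=0\}$.

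iii) The hypotheses impose no information structure, but the feedback is decentralized. A channel uses only the $V_i$ on which it acts, the functions $\eta,W$ if they are present, and the derivatives of these functions along its own input fields. The drift may couple the components in any pattern.

iv) The feedback can be given by a formula involving two comparison functions and, if $\eta,W$ are present, one function of these two. This formula is continuous and is inverse optimal for a control cost that is separable and independent of the state.

Point iii) is the principal one. The selection method cannot give it: Example 4.3 shows that the componentwise inequalities may have no decentralized solution. The proof first absorbs $\eta,W$ into one additional component. It then forms a sum of rescaled components whose rate of decrease dominates the size of a centralized feedback. The passage from a maximum to a sum is in the spirit of [3,15], and the final step uses the domination idea of inverse optimal design [8,16]. That idea normally involves rescaling the whole Lyapunov function, which makes its value necessary in every channel. The growth estimate of Lemma 3.5 avoids this.

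Section 2 recalls the result of [7], and Section 3 contains the main theorem. Section 4 gives an explicit formula, a result on adding one integrator per channel, and three examples that delimit the theorem. Section 5 treats large networks with linear bounds. The auxiliary lemmas are proved in the Appendix.

**Notation and Terminology.**

* $\Re_+=[0,+\infty)$. For a vector $x$, the transpose is $x'$, the Euclidean norm is $|x|$, and $\|x\|=\max_i|x_i|$.
* $N_1$ is the class of continuous non-decreasing maps $\Re_+\to\Re_+$ that vanish at $0$. Its strictly increasing unbounded members form $K_\infty$. The class $KL$ has its usual meaning.
* A continuous $V:\Re^n\to\Re_+$ is positive definite if it vanishes exactly at $0$. It is radially unbounded if its sublevel sets are bounded.
* $L_gV(x)=\nabla V(x)g(x)$. "Smooth" means $C^\infty$.

## 2. Background on Vector Control Lyapunov Functions

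We consider systems

$$\dot x=f(d,x)+\sum_{a=1}^m g_a(x)u_a,\qquad x\in\Re^n,\quad d\in D,\quad u_a\in U_a\subseteq\Re^{m_a}. \tag{2.1}$$

Here $D\subset\Re^l$ is non-empty and compact, $f$ and the $g_a$ are continuous, and $f(d,0)=0$. Each $U_a$ is closed and convex and contains $0$. We put $U=U_1\times\dots\times U_m$. For $F\in C^1(\Re^n)$, let

$$\mathcal DF(x,u)=\max_{d\in D}\nabla F(x)f(d,x)+\sum_{a=1}^mL_{g_a}F(x)u_a .$$

This function is continuous, and it is affine in $u$. Moreover,

$$\nabla F(x)=\sum_ic_i\nabla F_i(x),\ \ c_i\ge0\quad\Longrightarrow\quad\mathcal DF(x,u)\le\sum_ic_i\,\mathcal DF_i(x,u). \tag{2.2}$$

The closed-loop system under a continuous feedback is *Uniformly Robustly Globally Asymptotically Stable* (URGAS) if there is $\sigma\in KL$ such that every maximal solution, for every measurable $d:\Re_+\to D$, is defined on $\Re_+$ and satisfies $|x(t)|\le\sigma(|x(0)|,t)$. Uniqueness of solutions is not required. By the standard Lyapunov argument, URGAS holds if $\mathcal D\Phi\le-\omega$ in closed loop, where $\Phi\in C^1$ is positive definite and radially unbounded and $\omega$ is positive definite.

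In [7], $m=m_1=1$, and a one-sided Lipschitz condition is also assumed. A *Vector Robust Control Lyapunov Function* (VRCLF) is a family $V_1,\dots,V_k\in C^1(\Re^n;\Re_+)$ that comes with the following data:

* gains $\gamma_{i,j}\in N_1$ with $\gamma_{i,i}\equiv0$, a continuous positive definite $\rho$, and a constant $\varepsilon>0$;
* *transient data*, by which we mean $\eta\in C^1(\Re^n;\Re)$ with $\eta(0)<0$, a radially unbounded $W\in C^1(\Re^n;[1,+\infty))$, and $\delta,K\in C^0(\Re_+;(0,+\infty))$.

Call the index $i$ *active* at $x$ if $\max_j\gamma_{i,j}(V_j(x))\le V_i(x)$. At each $x$, the input is subjected to the inequalities

$$\mathcal DV_i(x,u)\le-\rho(V_i(x))\quad\text{if }i\text{ is active and }\eta(x)\le\varepsilon, \tag{2.3}$$

$$\mathcal D\eta(x,u)\le-\delta(\eta(x)),\qquad\mathcal DW(x,u)\le K(\eta(x))W(x)\quad\text{if }\eta(x)\ge0. \tag{2.4}$$

Definitions 3.1–3.3 of [7] imply the following properties.

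**(A1)** The function $\max_iV_i$ is positive definite and radially unbounded. For distinct indices $i_1,\dots,i_r$, $r\ge2$, we have $(\gamma_{i_1,i_2}\circ\dots\circ\gamma_{i_r,i_1})(s)<s$ for all $s>0$.

**(A2)** At each $x$, the applicable inequalities (2.3), (2.4) have a common solution $u\in U$.

**(A3)** On a neighborhood of $0$, (2.3) is satisfied by a $U$-valued locally Lipschitz feedback of class $C^\nu$, $\nu\in\{0,1,\dots,\infty\}$, that vanishes at $0$.

To see (A2), note that the solution set of each inequality is an interval. Conditions (3.3)–(3.9) and (3.12)–(3.17) of [7] imply that these intervals and $U$ intersect pairwise. Finitely many such intervals have a common point.

**Theorem 3.4 in [7]:** *If the single-input system admits a VRCLF, then it is made URGAS by a locally Lipschitz state feedback in $C^\nu(\Re^n;U)\cap C^\infty(\Re^n\setminus\{0\};U)$ that vanishes at $0$.*

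This theorem is not used in the proofs below.

## 3. Weak Vector Robust Control Lyapunov Functions

**Definition 3.1:** *Let $V_1,\dots,V_k\in C^1(\Re^n;\Re_+)$, with $\max_iV_i$ positive definite and radially unbounded. Given scalings $\alpha_1,\dots,\alpha_k\in K_\infty$, put*

$$V(x)=\max_i\alpha_i(V_i(x)),\qquad I(x)=\{i:\alpha_i(V_i(x))=V(x)\},$$

*and call the indices in $I(x)$ leading. The family is a weak VRCLF for (2.1) if the following properties hold for some scalings and some transient data.*

**(i)** *For each $x\ne0$ with $\eta(x)\le0$ there is $u\in U$ such that $\mathcal DV_i(x,u)<0$ for all $i\in I(x)$ and, in case $\eta(x)=0$, also $\mathcal D\eta(x,u)<0$.*

**(ii)** *For each $x$ with $\eta(x)>0$ there is $u\in U$ that satisfies (2.4).*

**(iii)** *On a neighborhood of $0$ there is a continuous $U$-valued map $u^0$, with $u^0(0)=0$, such that $\mathcal DV_i(x,u^0(x))<0$ for $x\ne0$ and $i\in I(x)$.*

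If no transient period is needed, one takes $\eta\equiv-1$, and (ii) is void. We can now state the main result.

**Theorem 3.2:** *Suppose that (2.1) admits a weak VRCLF. Then there exist $\psi,\mu\in K_\infty$, a function $\Theta\in C^1(\Re\times(0,+\infty);\Re_+)$ with $\Theta(s,w)=0$ for $s\le0$, and a continuous, positive definite, radially unbounded $\omega:\Re^n\to\Re_+$ such that, with*

$$\Phi(x)=\Theta(\eta(x),W(x))+\sum_{i=1}^k\int_0^{V_i(x)}\psi(\alpha_i(s))\,ds,\qquad y_a(x)=(L_{g_a}\Phi(x))', \tag{3.1}$$

$$\ell(s)=\int_0^s\mu^{-1}(t)\,dt,\qquad\pi_a(y)=\operatorname*{argmin}_{v\in U_a}\big(y'v+\ell(|v|)\big), \tag{3.2}$$

*the following statements hold.*

**(a)** *$\Phi$ is $C^1$, positive definite and radially unbounded. Each $\pi_a$ is single-valued and continuous, with $\pi_a(0)=0$. The feedback $u_a=\pi_a(y_a(x))$ makes (2.1) URGAS and satisfies*

$$\mathcal D\Phi(x,u)+\sum_{a=1}^m\ell(|u_a|)\le-\tfrac34\,\omega(x). \tag{3.3}$$

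**(b)** *For each $a$, let $h_a\in C^0(\Re^n;\Re^{p_a})$ be a measurement such that $h_a(0)=0$ and $y_a=Y_a\circ h_a$ for some $Y_a\in C^0(\Re^{p_a};\Re^{m_a})$. Then there are $\kappa_a\in C^0(\Re^{p_a};U_a)$, smooth on $\Re^{p_a}\setminus\{0\}$ and with $\kappa_a(0)=0$, such that the feedback $u_a=\kappa_a(h_a(x))$ satisfies $\mathcal D\Phi\le-\omega/2$ and makes (2.1) URGAS.*

**(c)** *In (b), suppose that a channel satisfies $u^0_a=k_a\circ h_a$ near $x=0$, where $k_a$ is $U_a$-valued, Lipschitz and $C^\nu$ on a neighborhood of $0\in\Re^{p_a}$, $\nu\in\{0,1,\dots,\infty\}$. For all such channels, $\kappa_a$ can be taken locally Lipschitz and $C^\nu$ on $\Re^{p_a}$.*

**Discussion and Explanations:**

**(1)** *Information used by a channel.* Let $N_a=\{i:L_{g_a}V_i\not\equiv0\}$. Then

$$y_a'=\sum_{i\in N_a}\psi(\alpha_i(V_i))L_{g_a}V_i+\frac{\partial\Theta}{\partial s}(\eta,W)L_{g_a}\eta+\frac{\partial\Theta}{\partial w}(\eta,W)L_{g_a}W. \tag{3.4}$$

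When $\eta\equiv-1$, the last two terms vanish. In that case (b) applies whenever $V_i$ and $L_{g_a}V_i$, $i\in N_a$, are continuous functions of $h_a(x)$. In general it suffices that $\eta,W,L_{g_a}\eta,L_{g_a}W$ be so as well. These conditions can be checked without knowing $\psi$ or $\Theta$.

**(2)** *Relation to [7].* By Lemma 3.3 below, every VRCLF is a weak VRCLF. Theorem 3.4 of [7] therefore follows from (c) with $m=m_1=1$ and $h_1(x)=x$. Definition 3.1 never requires one input value to satisfy both the inequality for $W$ and an inequality for some $V_i$.

**(3)** *Inverse optimality.* Let $-Q(x)$ be the left side of (3.3), so that $Q\ge3\omega/4$. Then $\Phi$ solves the Isaacs equation

$$\min_{u\in U}\Big(\mathcal D\Phi(x,u)+Q(x)+\sum_a\ell(|u_a|)\Big)=0,$$

and the feedback in (a) attains the minimum. Without disturbances, integration shows that it minimizes $\int_0^\infty(Q(x)+\sum_a\ell(|u_a|))\,dt$ among the inputs that steer the state to $0$.

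The proof uses four lemmas, which are proved in the Appendix. The first compares the two definitions. It adapts the path construction of [4,6] to gains of class $N_1$.

**Lemma 3.3:** *Under (A1) there are scalings for which every leading index is active. Consequently, (A1)–(A3) imply Definition 3.1, with $u^0$ equal to the feedback in (A3).*

The second lemma replaces the transient data by one more component.

**Lemma 3.4:** *For every weak VRCLF there is $\Theta_0\in C^1(\Re\times(0,+\infty);\Re_+)$, with $\Theta_0(s,w)=0$ for $s\le0$, that has the following property. Put $V_0=\Theta_0(\eta,W)$ and $\alpha_0(s)=\sqrt s$. Let $\bar I(x)$ be the set of $i\in\{0,\dots,k\}$ that maximize $\alpha_i(V_i(x))$. Then for every $x\neq0$ there is $u\in U$ with $\mathcal DV_i(x,u)<0$ for all $i\in\bar I(x)$.*

The third lemma passes from a maximum to a sum, with a prescribed rate at infinity.

**Lemma 3.5:** *Let $v_0,\dots,v_k\in C^0(\Re^n;\Re_+)$, $k\ge1$, with $v=\max_iv_i$ positive definite and radially unbounded. Let $q_0,\dots,q_k,N\in C^0(\Re^n;\Re)$, and suppose that $q_i(x)<0$ whenever $x\ne0$ and $v_i(x)=v(x)$. Then there is $\psi\in K_\infty$ such that $\sum_i\psi(v_i(x))q_i(x)$ is negative for $x\neq0$ and is at most $-N(x)$ when $v(x)\ge2$.*

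The last lemma is a version of Whitney's smoothing argument.

**Lemma 3.6:** *Let $C$ be a closed convex subset of a Euclidean space and let $\kappa^0\in C^0(\Re^p;C)$. Let $\theta:\Re^p\setminus\{0\}\to(0,+\infty)$ be bounded away from zero on compact sets. Then there is $\kappa\in C^0(\Re^p;C)$, smooth on $\Re^p\setminus\{0\}$, with $\kappa(0)=\kappa^0(0)$ and $|\kappa(z)-\kappa^0(z)|\le\theta(z)$ for $z\neq0$. If $\kappa^0$ is Lipschitz and $C^\nu$ near $0$, then $\kappa$ can be taken locally Lipschitz and $C^\nu$ on $\Re^p$.*

**Proof of Theorem 3.2:** Take $V_0$ and $\bar I$ from Lemma 3.4.

*Construction of a centralized reference feedback.* For $\tilde x$ near $x$ we have $\bar I(\tilde x)\subseteq\bar I(x)$. Hence the input that Lemma 3.4 provides at $x\ne0$ also works on a neighborhood of $x$. The inequalities are affine in $u$ and $U$ is convex, so a partition of unity gives a continuous solution $\bar u:\Re^n\setminus\{0\}\to U$.

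On a small punctured ball around $0$ we have $\eta<0$, so $\bar I=I$ and $u^0$ is also a solution there. Joining $u^0$ to $\bar u$ with a cut-off function gives $u^*\in C^0(\Re^n;U)$ such that $u^*=u^0$ near $0$ and

$$\mathcal DV_i(x,u^*(x))<0\qquad\text{for }x\ne0,\ i\in\bar I(x).$$

*Construction of $\Phi$.* Apply Lemma 3.5 with

$$v_i=\alpha_i(V_i),\qquad q_i(x)=\mathcal DV_i(x,u^*(x)),\qquad N(x)=|x|(1+|u^*(x)|).$$

Put $\Theta=\int_0^{\Theta_0}\psi(\sqrt t)\,dt$. The function $\Phi$ in (3.1) is $C^1$, positive definite and radially unbounded, and $\nabla\Phi=\sum_{i=0}^k\psi(v_i)\nabla V_i$. Define

$$\omega(x)=-\mathcal D\Phi(x,u^*(x)),\qquad\tilde\omega(x)=\frac{\omega(x)}{4m(1+|u^*(x)|)}.$$

Both functions are continuous and vanish at $0$. By (2.2) and Lemma 3.5, both are positive definite and radially unbounded. For every $u\in U$,

$$\mathcal D\Phi(x,u)=-\omega(x)+\sum_{a=1}^my_a(x)'\big(u_a-u_a^*(x)\big). \tag{3.5}$$

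*Proof of (a).* The function $s\mapsto\max\{|u^*(x)|:\tilde\omega(x)\le s\}$ is finite and non-decreasing, and it tends to $0$ as $s\to0$. Let $\mu\in K_\infty$ be a majorant. Then $\mu^{-1}(|u^*|)\le\tilde\omega$, and therefore

$$\ell(|u_a^*|)\le|u^*|\,\mu^{-1}(|u^*|)\le\frac{\omega}{4m}. \tag{3.6}$$

The map $v\mapsto\ell(|v|)$ is strictly convex and superlinear. Thus $\pi_a(y)$ exists and is unique, and $\pi_a(0)=0$. Comparison with $v=0$ gives $\ell(|\pi_a(y)|)\le|y||\pi_a(y)|$, so $\pi_a$ is locally bounded. Its graph is closed, so it is continuous.

Comparison with $v=u_a^*(x)$, together with (3.6), gives

$$y_a'\big(\pi_a(y_a)-u_a^*\big)+\ell(|\pi_a(y_a)|)\le\frac{\omega}{4m}\qquad\text{on }\Re^n. \tag{3.7}$$

Summing over $a$ and using (3.5), we obtain (3.3), and URGAS follows.

*Proof of (b) and (c).* Note that $Y_a(0)=y_a(0)=0$. We first find $\kappa_a^0\in C^0(\Re^{p_a};U_a)$ with $\kappa_a^0(0)=0$ and

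$$y_a(x)'\big(\kappa_a^0(h_a(x))-u_a^*(x)\big)\le\frac{\omega(x)}{4m}\qquad\text{for all }x. \tag{3.8}$$

For a channel not covered by (c), take $\kappa_a^0=\pi_a\circ Y_a$ and use (3.7).

For a channel covered by (c), choose $r>0$ such that $u_a^*(x)=k_a(h_a(x))$ for $|x|\le r$. Let $c=\inf_{|x|\ge r}\tilde\omega(x)>0$. Since $k_a(0)=0$ and $Y_a(0)=0$, there is a smooth $\chi:\Re^{p_a}\to[0,1]$, equal to $1$ near $0$, on whose compact support $k_a$ is defined, $|k_a|\le1$ and $|Y_a|\le c$.

Suppose that $h_a(x)$ lies in this support. Then $y_a(x)'(k_a(h_a(x))-u_a^*(x))$ is zero if $|x|\le r$. If $|x|\ge r$, it is at most $c(1+|u^*(x)|)\le\omega(x)/(4m)$. Hence

$$\kappa_a^0=\chi\,k_a+(1-\chi)\,\pi_a\circ Y_a$$

satisfies (3.8). This map is Lipschitz and $C^\nu$ near $0$.

Now consider any channel. For $s>0$ let

$$\omega_a(s)=\min\big(1,\ \inf\{\omega(x):|h_a(x)|\ge s\}\big).$$

This function is non-decreasing. It is positive, because the set $\{|h_a|\ge s\}$ avoids a neighborhood of $0$. Apply Lemma 3.6 to $\kappa_a^0$ with

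$$\theta(z)=\frac{\omega_a(|z|)}{4m(1+|Y_a(z)|)},$$

and call the result $\kappa_a$. Replacing $\kappa_a^0$ by $\kappa_a$ changes the left side of (3.8) by at most $\omega(x)/(4m)$. By (3.5), the feedback $u_a=\kappa_a(h_a(x))$ satisfies $\mathcal D\Phi\le-\omega/2$. Lemma 3.6 gives the stated regularity. ◁

## 4. Application to Feedback Stabilizer Design

For scalar channels, the minimization in (3.2) is explicit. Let $\operatorname{sat}_a$ denote the projection of $\Re$ onto the interval $U_a$.

**Corollary 4.1:** *Suppose that all $m_a=1$ and that (2.1) admits a weak VRCLF with $\eta\equiv-1$. Then there are $\psi,\mu\in K_\infty$ such that the continuous feedback*

$$u_a=\operatorname{sat}_a\big(-\operatorname{sgn}(y_a)\,\mu(|y_a|)\big),\qquad y_a=\sum_{i\in N_a}\psi(\alpha_i(V_i(x)))\,L_{g_a}V_i(x), \tag{4.1}$$

*makes (2.1) URGAS. This remains true if each channel replaces $\mu$ by its own $\mu_a\in K_\infty$ with $\mu_a\ge\mu$.*

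Unlike Sontag's formula, (4.1) contains functions $\psi,\mu$ that depend on the system. Once they are fixed, the drift is never evaluated.

The next corollary shows that integrators can be added without measuring more of the state $x$. Its proof uses the gain assignment idea of [5].

**Corollary 4.2:** *Suppose that all $U_a=\Re$ and that the hypotheses of Theorem 3.2(c) hold for every channel, with $\nu\ge1$ and $h_a\in C^1$. Then there are $\sigma_a\in C^1(\Re^{p_a};\Re)$ with $\sigma_a(0)=0$ such that the system*

$$\dot x=f(d,x)+\sum_ag_a(x)\xi_a,\qquad\dot\xi_a=w_a\in\Re\quad(a=1,\dots,m)$$

*admits the weak VRCLF $(\Phi,e_1^2,\dots,e_m^2)$, where $e_a=\xi_a-\sigma_a(h_a(x))$. For some $\lambda\in K_\infty$, the continuous feedback $w_a=-\operatorname{sgn}(e_a)\lambda(|e_a|)$ makes this system URGAS.*

**Proof of Corollary 4.1:** The convex function $v\mapsto yv+\ell(|v|)$ attains its minimum over $\Re$ at $-\operatorname{sgn}(y)\mu(|y|)$. Its minimum over $U_a$ is attained at the projection of that point, so (4.1) is the feedback of Theorem 3.2(a). Increasing $\mu$ does not increase $y_au_a$, so the inequality $\mathcal D\Phi\le-3\omega/4$ persists. ◁

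**Proof of Corollary 4.2:** Choose a smooth $\hat Y_a$ with $|\hat Y_a-Y_a|\le1$. Choose a smooth $b:\Re\to[0,2]$ that vanishes on $[-1,1]$ and equals $2$ outside $(-2,2)$. Then $\tilde Y_a=b(\hat Y_a)\hat Y_a$ satisfies $\tilde Y_a(0)=0$ and $Y_a\tilde Y_a\ge\max(0,Y_a^2-9)$. Put $\sigma_a=\kappa_a-\tilde Y_a$. With $y=(y_1,\dots,y_m)'$ and $e=(e_1,\dots,e_m)'$, we obtain

$$\mathcal D\Phi(x,\xi)\le-\tfrac12\omega(x)+\min\big(|y(x)||e|,\ 9m+\tfrac14|e|^2\big).$$

Thus $\mathcal D\Phi\le-\omega/4$ whenever

$$|e|\le\max\Big(\frac{\omega(x)}{4(1+|y(x)|)},\ \sqrt{\max(\omega(x)-36m,0)}\Big).$$

The right side is positive definite and radially unbounded, so it dominates $\sqrt m\,\beta(\Phi(x))$ for some $\beta\in K_\infty$. Use the scaling $\beta$ for $\Phi$ and the square root for each $e_a^2$. Then

$$V=\max(\beta(\Phi),|e_1|,\dots,|e_m|)$$

is positive definite and radially unbounded in $(x,\xi)$. At a non-zero state where $\Phi$ is leading, $\mathcal D\Phi<0$ for every $w$.

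The function $\max_{a,d}|\nabla(\sigma_a\circ h_a)(x)\dot x|$ is continuous in $(x,\xi)$ and vanishes at the origin. Hence it is smaller than $\lambda_0(V)$ away from the origin, for some $\lambda_0\in K_\infty$. The continuous feedback $w_a=-\operatorname{sgn}(e_a)\lambda_0(|e_a|)$ then gives every leading $e_a^2$ a negative derivative at non-zero states. This verifies Definition 3.1 with $\eta\equiv-1$.

Finally, apply Corollary 4.1 to the extended system, and denote its comparison functions by $\tilde\psi,\tilde\mu$. The input $w_a$ acts only on $e_a^2$, so (4.1) has the stated form with $\lambda(s)=\tilde\mu(2s\tilde\psi(s))$. ◁

In the following examples, $U=\Re$, $V_i=x_i^2$ and $\eta\equiv-1$. The first shows that a decentralized stabilizer may have to violate the componentwise inequalities.

**Example 4.3:** Consider

$$\dot x_1=-x_1+x_3+u,\qquad\dot x_2=-x_2-x_3-u,\qquad\dot x_3=-x_3+d_1x_1+d_2x_2,\qquad d\in[-1,1]^2.$$

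The system is unstable for $u=0$ and $d=(1,-1)$. With $V=\max(|x_1|,|x_2|,|x_3|/3)$, the feedback $u=-x_3$ verifies Definition 3.1. Since $N_1=\{1,2\}$, Theorem 3.2 gives a global stabilizer $u=\kappa(x_1,x_2)$.

However, for no scalings does a feedback of this form give $\mathcal DV_i<0$ for all leading $i$ and all $x\neq0$. Suppose that one does, and define $r_i>0$ by $\alpha_i(r_i^2)=1$. All three indices are leading at the two points $(r_1,r_2,\pm r_3)$. This gives

$$r_3>r_1+r_2,\qquad r_3-r_2<\kappa(r_1,r_2)<r_1-r_3,$$

which is impossible. By Lemma 3.3, no feedback $\kappa(x_1,x_2)$ satisfies (2.3) for gains as in (A1). ◁

The second example shows that the hypothesis in Theorem 3.2(c) cannot be omitted, even when $u^0$ is linear.

**Example 4.4:** Consider $\dot x_1=-x_1^3+x_2$, $\dot x_2=x_1+u$. With $V=\max(|x_1|^3,2|x_2|)$, the feedback $u=-x_1-x_2$ verifies Definition 3.1. Theorem 3.2 gives a continuous global stabilizer $u=\kappa(x_2)$ that is smooth for $x_2\ne0$.

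Suppose that such a stabilizer satisfies $|\kappa(x_2)|\le L|x_2|$ near $0$. In the open positive quadrant near the origin we have $\dot x_1\ge-x_1^3$ and $\dot x_2\ge-Lx_2$. Solutions therefore stay in this quadrant while they remain small, and

$$\frac{d}{dt}\big((L+1)x_1+x_2\big)\ge x_1\big(1-(L+1)x_1^2\big)+x_2>0.$$

This contradicts asymptotic stability. ◁

The third example shows that decentralization can fail if the disturbance enters the input fields.

**Example 4.5:** Consider $\dot x_1=-x_1+d_1(u-2x_2)$, $\dot x_2=-x_2+d_2x_1$, with $d\in[-1,1]^2$. Under $u=2x_2$, the leading components of $\max(|x_1|,|x_2|/2)$ decrease strictly for $x\ne0$. The input acts only on $V_1$.

Given any feedback $u=\kappa(x_1)$, choose $x_2=d_2\in\{-1,1\}$ with $|\kappa(1)-2x_2|\ge2$, and let $d_1=1/(\kappa(1)-2x_2)$. Then $(1,x_2)$ is a closed-loop equilibrium. ◁

## 5. Stabilization of Large Networks

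The function $\psi$ of Theorem 3.2 depends on the number of components. Under linear bounds this dependence can be made explicit, and the compatibility of the components has to be checked only on subnetworks. Consider the following case of (2.1):

$$\dot x_i=f_i(d,x)+\sum_{a=1}^mg_{i,a}(x)u_a,\qquad x_i,u_a\in\Re,\quad i=1,\dots,n. \tag{5.1}$$

**(N1)** There are constants $L\ge0$ and $G_{i,a}\ge0$ such that $|f_i(d,x)|\le L\|x\|$, $|g_{i,a}(x)|\le G_{i,a}$ and $\sum_aG_{i,a}\le1$.

In this section $N_a=\{i:G_{i,a}>0\}$, which we may assume non-empty. Two nodes are adjacent if they belong to a common $N_a$. The resulting graph distance, possibly infinite, is $\operatorname{dist}(i,j)$. The drift need not respect this graph.

**(N2)** There are $c,M>0$, $\gamma\in(0,1)$ and an integer $R\ge0$ with the following property. For every $x$ and every node $j$ there is $v\in\Re^m$ with $\|v\|\le M\|x\|$ such that

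$$\operatorname{sgn}(x_i)\Big(f_i(d,x)+\sum_ag_{i,a}(x)v_a\Big)\le-c\|x\|$$

for all $d\in D$ and all $i$ with $\operatorname{dist}(i,j)\le R$ and $|x_i|\ge\gamma\|x\|$.

The vectors $v$ for different nodes $j$ need not agree. Define

$$\Gamma=\frac{2M^2}{c\gamma},\qquad q=1-\frac{c}{8(c+\Gamma+M)},$$

$$S=\max_j\sum_iq^{\operatorname{dist}(i,j)},\qquad T=\max_j\sum_{i:\,\operatorname{dist}(i,j)>R}q^{\operatorname{dist}(i,j)}.$$

**Theorem 5.1:** *Assume (N1) and (N2), and suppose that an even integer $p\ge4$ satisfies*

$$(S\gamma^{p-1}+T)(c+L+M)\le c/8. \tag{5.2}$$

*Consider the feedback*

$$u_a=-\Gamma\,\frac{\sum_{i\in N_a}g_{i,a}(x)\,x_i^{p-1}}{\sum_{i\in N_a}G_{i,a}\,x_i^{p-2}}, \tag{5.3}$$

*with $u_a=0$ when the denominator vanishes. It is continuous, and it is locally Lipschitz if the $g_{i,a}$ are. Every closed-loop solution satisfies*

$$\|x(t)\|\le\gamma^{-1}\exp(-ct/2)\,\|x(0)\|\qquad\text{for all }t\ge0. \tag{5.4}$$

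We always have $S\le n$ and $T\le nq^{R+1}$. For fixed $c,L,M,\gamma$, condition (5.2) therefore holds once $p$ and $R$ exceed a constant multiple of $1+\ln n$. If the balls of the graph obey a fixed polynomial growth bound, as in lattices, the thresholds for $p$ and $R$ do not depend on $n$. Growth conditions play a similar role in distributed linear-quadratic control [17], and logarithmic radii appear in local algorithms for linear programs [9].

**Proof:** For $i\in N_a$, the quotient of $x_i^{p-1}$ by the denominator in (5.3) is a function of $(x_s)_{s\in N_a}$. It is homogeneous of degree one and smooth away from zero, hence Lipschitz. This gives the regularity claims. We also have $|u_a|\le\Gamma\|x\|$.

Let $\Phi_j(x)=\sum_iq^{\operatorname{dist}(i,j)}x_i^p$ and $\Psi=\max_j\Phi_j$, so that $\|x\|^p\le\Psi(x)\le S\|x\|^p$. Fix $x\neq0$ and a node $j$ with $\Phi_j(x)=\Psi(x)$, and take $v$ from (N2). Write

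$$r=\|x\|,\qquad w_i=q^{\operatorname{dist}(i,j)},\qquad\bar w_a=\min_{i\in N_a}w_i,\qquad\Lambda=\sum_iw_i|x_i|^{p-1}.$$

Then

$$r\Lambda\ge\Psi(x)\ge r^p. \tag{5.5}$$

Let $y_a$ and $s_a$ be the numerator and the denominator in (5.3). In closed loop, $\dot\Phi_j/p=A_1+A_2+A_3$, where

$$A_1=\sum_iw_ix_i^{p-1}\Big(f_i+\sum_ag_{i,a}v_a\Big),\qquad A_2=\sum_a\bar w_a\,y_a(u_a-v_a),$$

$$A_3=\sum_a\sum_{i\in N_a}(w_i-\bar w_a)\,x_i^{p-1}g_{i,a}(u_a-v_a).$$

By (5.5), the nodes with $|x_i|<\gamma r$ or $\operatorname{dist}(i,j)>R$ contribute at most $(S\gamma^{p-1}+T)\Lambda$ to $\Lambda$. We use (N1) for these nodes and (N2) for the others. By (5.2),

$$A_1\le-cr\Lambda+(c+L+M)(S\gamma^{p-1}+T)\,r\Lambda\le-\tfrac78\,cr\Lambda.$$

Completing the square gives $y_a(u_a-v_a)\le s_av_a^2/(4\Gamma)$. Separating the nodes with $|x_i|\ge\gamma r$ from the others, and using (5.2) and (5.5), we get

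$$r\sum_a\bar w_as_a\le r\sum_iw_ix_i^{p-2}\le\frac\Lambda\gamma+S\gamma^{p-2}r^{p-1}\le\frac{9\Lambda}{8\gamma}.$$

Consequently,

$$A_2\le\frac{M^2r}{4\Gamma}\cdot\frac{9\Lambda}{8\gamma}=\tfrac9{64}\,cr\Lambda .$$

Distinct nodes of $N_a$ are adjacent, so $0\le w_i-\bar w_a\le(1-q)w_i$ for $i\in N_a$. Hence

$$A_3\le(1-q)(\Gamma+M)\,r\Lambda\le\tfrac18\,cr\Lambda.$$

Adding the three estimates and using (5.5), we obtain $\dot\Phi_j\le-(cp/2)\Psi$ for every maximizing $j$. This also holds at $x=0$. Along a solution, $\Psi$ is locally absolutely continuous, and almost everywhere its derivative equals that of a maximizing $\Phi_j$. Thus $\Psi(x(t))\le\exp(-cpt/2)\Psi(x(0))$. Since (5.2) implies $S\le\gamma^{-p}$, estimate (5.4) follows. ◁

The last example shows that a radius of order $\ln n$ is necessary for general graphs.

**Example 5.2:** Let the nodes be the $n=2^N$ vertices of the $N$-dimensional cube, and let $f=0$. Assign one input to each edge, entering the two endpoints with coefficients $1/N$ and $-1/N$. Then (N1) holds with $L=0$. The sum $\sum_ix_i$ is conserved, so no feedback stabilizes the system.

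Nevertheless, (N2) holds with $c=1$, $M=2$, any $\gamma\in(0,1)$, and $R=\lfloor\frac14\log_2n\rfloor$. Fix $x$ and $j$, and treat the nodes in order of their distance $r\le R$ from $j$. A node $i$ at distance $r$ has $r$ edges leading towards $j$. Their inputs are already chosen and contribute at most $2r\|x\|/N$ to $|\dot x_i|$.

The inputs of its other $N-r$ edges are still free. They can contribute any value of modulus up to $2(N-r)\|x\|/N$. Since $4r\le N$, this bound is at least $(1+2r/N)\|x\|$. We can therefore arrange that $\dot x_i=-\operatorname{sgn}(x_i)\|x\|$ at every node within distance $R$ of $j$. The remaining inputs are set to zero. ◁

## 6. Concluding Remarks

For control-affine systems with separate closed convex control sets and disturbances in the drift, a vector control Lyapunov function yields a continuous decentralized global stabilizer. The information needed by a channel is determined by the functions on which it acts, and does not depend on the coupling in the drift. The result contains the single-input theorem of [7] and dispenses with one of its compatibility conditions.

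Questions that remain include:

i) bounds on the growth of $\psi$ and $\mu$ for classes of systems without linear bounds;

ii) general conditions for Lipschitz decentralized feedback when the local stabilizer is centralized, in view of Example 4.4;

iii) a version of Corollary 4.2 that preserves differentiability and can therefore be iterated.

# Appendix

**Proof of Lemma 3.3:** Strict inequalities between functions are understood on $(0,+\infty)$. We begin with a claim.

*Claim. If $\beta,\gamma\in N_1$ and $\beta\circ\gamma<\mathrm{id}$, then there is $\tilde\gamma\in K_\infty$ with $\tilde\gamma\ge\gamma$ and $\beta\circ\tilde\gamma<\mathrm{id}$.*

Replacing $\beta$ by $\max(\beta,(\gamma+\mathrm{id})^{-1})$ preserves the hypothesis, so we may assume that $\beta$ is positive definite and unbounded. Let $b(s)=\min\{t:\beta(t)=s\}$. This function is strictly increasing, with limits $0$ at $0$ and $+\infty$ at $+\infty$. Also, $\beta(t)<s$ if and only if $t<b(s)$.

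The function $c=(\mathrm{id}+\beta\circ\gamma)/2$ belongs to $K_\infty$ and satisfies $\beta\circ\gamma<c<\mathrm{id}$. Choose $s_0=1<s_1<c^{-1}(1)$, and define $s_j$ for all integers $j$ by $s_j=c(s_{j+2})$. This sequence is strictly increasing, with limits $0$ and $+\infty$.

Let $\tilde\gamma$ be piecewise linear with $\tilde\gamma(s_j)=b(s_{j-1})$ and $\tilde\gamma(0)=0$. Then $\tilde\gamma\in K_\infty$. Since $\beta(\gamma(s_{j+1}))<s_{j-1}$, for $s\in[s_j,s_{j+1})$ we have

$$\gamma(s)\le\gamma(s_{j+1})<b(s_{j-1})\le\tilde\gamma(s)<b(s_j)\le b(s).$$

This proves the claim.

For functions in $N_1$, $\beta\circ\gamma<\mathrm{id}$ implies $\gamma\circ\beta<\mathrm{id}$. Indeed, $\gamma(\beta(s))\ge s>0$ would give $\beta(\gamma(t))\ge t$ for $t=\beta(s)>0$. Hence the small-gain inequality for a cycle does not depend on its starting index.

Fix $i\ne j$, and let $\beta$ be the maximum of the compositions $\gamma_{j,l_1}\circ\dots\circ\gamma_{l_r,i}$ over all simple paths from $j$ to $i$. None of these contains $\gamma_{i,j}$. The small-gain inequalities that involve $\gamma_{i,j}$ are together equivalent to $\beta\circ\gamma_{i,j}<\mathrm{id}$. By the claim, we can enlarge the off-diagonal gains one at a time to functions $\tilde\gamma_{i,j}\in K_\infty$ while keeping (A1).

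Let $\sigma_i\in K_\infty$ be the maximum of the identity and of the compositions $\tilde\gamma_{i,l_1}\circ\dots\circ\tilde\gamma_{l_{r-1},l_r}$ over all simple paths that start at $i$. Prefixing $i$ to a simple path from $j$ gives either a simple path, or a cycle through $i$ followed by a possibly empty simple path. Deleting that cycle does not decrease the composition. Hence $\gamma_{i,j}\circ\sigma_j\le\sigma_i$.

Put $\alpha_i=\sigma_i^{-1}$. For $i\in I(x)$ and every $j$,

$$\gamma_{i,j}(V_j(x))\le\gamma_{i,j}(\sigma_j(V(x)))\le\sigma_i(V(x))=V_i(x).$$

Thus every leading index is active. If $x\neq0$, a leading index also has $\rho(V_i(x))>0$. Therefore (A2) gives (i) and (ii), and (A3) gives (iii). ◁

**Proof of Lemma 3.4:** Define the $C^1$ function

$$Z=\ln W+\int_0^{\eta}\frac{K(|s|)}{\delta(|s|)}\,ds.$$

Where $\eta\ge0$ we have $Z\ge\ln W\ge0$. Hence the sets $S_j=\{\eta\ge0,\ Z\le j\}$, $j=1,2,\dots$, are compact. By (2.2), the input given by property (ii) satisfies

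$$\mathcal D\eta(x,u)<0,\qquad\mathcal DZ(x,u)\le0. \tag{A.1}$$

Let $O$ be the set of $(x,\tau)\in\Re^n\times\Re$ for which some $u\in U$ satisfies

$$\mathcal DV_i(x,u)<0\ \text{ for all }i\in I(x),\qquad\mathcal D\eta(x,u)+\tau\,\mathcal DZ(x,u)<0. \tag{A.2}$$

The set $O$ is open, because $I(\tilde x)\subseteq I(x)$ for $\tilde x$ near $x$. By property (i), it contains $(x,0)$ whenever $\eta(x)=0$. Thus $\max(\eta(x),\tau)$ is positive on the compact set $(S_j\times[0,1])\setminus O$. It follows that there is $\varepsilon_j\in(0,1]$ such that

$$x\in S_j,\quad\eta(x)\le\varepsilon_j,\quad0\le\tau\le\varepsilon_j\quad\Longrightarrow\quad(x,\tau)\in O. \tag{A.3}$$

Let $B_j\ge1$ be an upper bound for $V$ on $S_j$. Choose $\zeta\in C^0(\Re;(0,+\infty))$ such that

$$\zeta(z)\le\exp(-z)\,\varepsilon_j/B_j\qquad\text{for all }j\ge1\text{ and }z\ge j-1.$$

This is possible because only finitely many of these conditions apply on a bounded interval. Put $\vartheta(z)=\int_z^\infty\zeta(s)\,ds$. For $z\ge j-1$, both $\zeta(z)$ and $\vartheta(z)$ are at most $\varepsilon_j/B_j$. Define

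$$V_0=\left(\frac{\max(\eta,0)}{\vartheta(Z)}\right)^2,$$

which has the required form $\Theta_0(\eta,W)$. Where $\eta>0$, differentiation and (2.2) give

$$\mathcal DV_0\le\frac{2\eta}{\vartheta(Z)^2}\big(\mathcal D\eta+\tau\,\mathcal DZ\big),\qquad\tau=\sqrt{V_0}\,\zeta(Z). \tag{A.4}$$

Let $x\ne0$. There are three cases.

(a) If $\eta(x)\le0$, then $V_0(x)=0$ and $\bar I(x)=I(x)$. Property (i) gives the required input.

(b) If $\eta(x)>0$ and $\sqrt{V_0(x)}>V(x)$, then $\bar I(x)=\{0\}$. The input from property (ii) works, by (A.1) and (A.4).

(c) If $\eta(x)>0$ and $\sqrt{V_0(x)}\le V(x)$, choose $j\ge1$ with $Z(x)\in[j-1,j]$. Then $x\in S_j$ and $\sqrt{V_0(x)}\le B_j$. Hence $\eta=\sqrt{V_0}\,\vartheta(Z)\le\varepsilon_j$ and $\tau\le\varepsilon_j$ at $x$. By (A.3), some input satisfies (A.2). Since $\bar I(x)\subseteq I(x)\cup\{0\}$, this input works by (A.4). ◁

**Proof of Lemma 3.5:** For each integer $j$, the set $X_j=\{2^j\le v\le2^{j+1}\}$ is compact. The continuous functions $\max(-q_i,v-v_i)$ are positive on it. Choose $c_j\in(0,2^{j-1}]$ smaller than all their minima. Then

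$$x\in X_j,\quad v_i(x)\ge v(x)-c_j\quad\Longrightarrow\quad q_i(x)\le-c_j. \tag{A.5}$$

Let $L_j\ge c_j$ be an upper bound for $q_0,\dots,q_k$ and $N$ on $X_j$. Choose a continuous $P$ on $(0,+\infty)$ such that $P(t)\ge1/t$ and, for every $j$,

$$P(t)\ge c_j^{-1}\ln(2kL_j/c_j)\qquad\text{for }t\in[2^{j-1},2^{j+1}].$$

These conditions are locally finite. Put $\psi(s)=\exp\int_1^sP(t)\,dt$ for $s>0$, and $\psi(0)=0$. Since $P(t)\ge1/t$, we have $\psi\in K_\infty$. On $X_j$,

$$c_j\psi(v)\ge2kL_j\,\psi(v-c_j).$$

At each point of $X_j$, at least one index has $v_i=v$. By (A.5), an index can contribute a positive term only if $v_i<v-c_j$. Therefore

$$\sum_{i=0}^k\psi(v_i)q_i\le-c_j\psi(v)+kL_j\psi(v-c_j)\le-kL_j\psi(v-c_j)<0.$$

If $j\ge1$, then $v-c_j\ge1$ and so $\psi(v-c_j)\ge1$. The sum is then at most $-L_j\le-N(x)$. ◁

**Proof of Lemma 3.6:** Take a smooth partition of unity $(\chi_j)$ on $\Re^p\setminus\{0\}$, indexed by the integers, with $\chi_j$ supported in $A_j=\{2^{-j-1}\le|z|\le2^{-j+1}\}$. Let $\kappa_j$ be the convolution of $\kappa^0$ with a non-negative mollifier of radius at most $2^{-|j|}$. It is smooth and takes values in $C$. Choose the radius so small that

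$$|\kappa_j-\kappa^0|\le\min\Big(\theta,\ \frac{2^{-|j|}}{1+|\nabla\chi_j|}\Big)\qquad\text{on }A_j.$$

Put $E_j=\chi_j(\kappa_j-\kappa^0)$, with $E_j(0)=0$, and let $\kappa=\kappa^0+\sum_jE_j$. The series converges uniformly, so $\kappa$ is continuous and $\kappa(0)=\kappa^0(0)$. Away from $0$, $\kappa$ equals the locally finite sum $\sum_j\chi_j\kappa_j$. There it is smooth, takes values in $C$, and lies within $\theta$ of $\kappa^0$.

Now suppose that $\kappa^0$ is $C^\nu$ and $L$-Lipschitz on an open ball around $0$. For large $j$, the closed $2^{-j}$-neighborhood of $A_j$ lies in this ball. For these $j$, reduce the radius further so that all derivatives of $E_j$ of order at most $\min(\nu,j)$ are bounded by $2^{-j}$.

Only these indices contribute near $0$. The series then converges there together with its derivatives of every finite order not exceeding $\nu$, so $\kappa\in C^\nu$. Since $\sum_j\nabla\chi_j=0$, on a punctured ball around $0$ the Jacobian of $\kappa$ equals

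$$\sum_j\chi_j\frac{\partial\kappa_j}{\partial z}+\sum_j(\kappa_j-\kappa^0)\nabla\chi_j .$$

Its norm is at most $L+3$. Since $\kappa$ is continuous at $0$, it is Lipschitz on that ball, and hence locally Lipschitz on $\Re^p$. ◁
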